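\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{{\sf M}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[Sharp bounds for entropy approximations]{Sharp bounds for entropy approximations of algebraic matroids over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 94A17, 14G15, 11G25 (Secondary)}
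\keywords{Algebraic matroids; Entropic polymatroids; Rate of convergence; Lang--Weil estimates; Information inequalities.}

\begin{abstract}
We study how fast the rank function of an algebraic matroid can be approximated by entropies. Let $\M:=(\cE,r)$ be the matroid of an absolutely irreducible affine variety $V$ of degree $\delta$ over a field $\F$ with $q$ elements. Let $h_\F$ be the polymatroid of entropies, in base $q$, of the projections of a uniformly random point of $V(\F)$. For $q\ge4\delta^4$ we prove that $|h_\F-r|\le(\ln\delta+4\delta^2q^{-1/2})/\ln q$. This removes the dependence on the ground set from a bound of Matera and enlarges its range of validity. Neither the term $\ln\delta$ nor the exponent $4$ in the condition on $q$ can be lowered.

We also prove that, in the worst case, no other choice of random variables has a better order of convergence. For every prime $p$ and every $\delta\ge(p+1)!$ we construct an algebraic matroid over $\F_p$, with a variety of degree at most $\delta$, whose rank function is at distance at least $c_p\ln\delta/\ln q$ from all positive multiples of entropy functions on alphabets of size $q$. This holds for all $q\ge2$, and $c_p>0$ depends only on $p$.
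\end{abstract}
\maketitle

\section{Introduction}

Algebraic independence in a field extension and stochastic independence of random variables are both described by submodular functions: the rank function of an algebraic matroid in the first case \cite{Oxley11}, and an entropic polymatroid in the second. Mat\'u\v{s} \cite{Matus24} proved that functions of the first kind are limits of functions of the second kind. He represents the matroid $\M:=(\cE,r)$ by a variety $V$ over a finite field $\G$, draws a point $S$ uniformly from $V(\F)$ for an extension $\F$ of $\G$ with $q$ elements, and sets
$$h_\F(\cK):=\frac{H(S_\cK)}{\ln q}\qquad(\cK\subset\cE).$$
The speed at which $h_\F$ tends to $r$ dictates the alphabet size needed for a given accuracy. It is therefore relevant to the secret sharing schemes built from algebraic matroids \cite{BeFaMo25}.

Matera \cite{Matera25} made this convergence explicit. With $n:=|\cE|$ and $\delta:=\deg V$, the strongest form of his result (the last theorem of \cite[Section 4]{Matera25}) states that
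\begin{equation}\label{eq: Matera}
|h_\F(\cK)-r(\cK)|\le\frac{n\delta^2}{q^{1/2}}+\frac{n\ln\delta}{\ln q}-\frac{\ln(1-5\delta^{7/3}q^{-1/2})}{\ln q}
\end{equation}
for $q>(5\delta^{7/3}+1)^2$. In related work, Boege \cite{Boege25} showed that the entropies attached to a fixed definable set have finitely many asymptotic behaviors, all of them computable. Guo, Volk, Jalan and Zuckerman \cite{GVJZ23} studied polynomial images of $V(\F)$ from the viewpoint of min-entropy and randomness extraction.

Two questions are raised by \eqref{eq: Matera}: what is the true uniform bound for $h_\F$, and can different random variables converge faster? Our first result answers the former.

\begin{theorem}\label{th: upper}
Let $\M:=(\cE,r)$ be the algebraic matroid of an absolutely irreducible affine variety $V$ of degree $\delta$ defined over a finite field $\G$. Let $\F$ be a finite extension of $\G$ with $q:=|\F|\ge4\delta^4$. Then $V(\F)$ is nonempty and, for every $\cK\subset\cE$,
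$$-\frac{\ln\delta+4\delta^2q^{-1/2}}{\ln q}\le h_\F(\cK)-r(\cK)\le\frac{\delta^2q^{-1/2}}{\ln q}.$$
In particular, $|h_\F(\cK)-r(\cK)|\le(\ln\delta+2)/\ln q$.
\end{theorem}

Neither the size nor the rank of $\M$ appears here, and the bound is smaller than \eqref{eq: Matera} whenever the latter applies. Moreover, the amount by which $h_\F$ can exceed $r$ decays like a power of $q$. Hermitian curves attain a more precise version of both inequalities (Theorem \ref{th: precise}), including the coefficient of $q^{-1/2}$. They also show that the condition on $q$ is optimal up to a constant factor.

For the second question, define the best error achievable on alphabets of size $q$ as
$$\varepsilon_\M(q):=\inf_{S,\lambda}\ \max_{\cK\subset\cE}\bigg|\frac{H(S_\cK)}{\lambda}-r(\cK)\bigg|.$$
Here $\lambda>0$ is arbitrary, and $S:=(S_i)_{i\in\cE}$ ranges over \emph{all} random vectors whose coordinates take at most $q$ values each. Theorem \ref{th: upper}, applied to the largest extension of $\G$ with at most $q$ elements, gives
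$$\limsup_{q\to\infty}\ \varepsilon_\M(q)\ln q\le\ln\delta.$$
Our second result is a converse, up to a factor depending on the characteristic.

\begin{theorem}\label{th: lower}
For every prime $p$ there is $c_p>0$ with the following property. For every integer $\delta\ge(p+1)!$ there is a matroid $\M$, represented by polynomials over $\F_p$, whose associated variety has degree at most $\delta$ and such that
$$\varepsilon_\M(q)\ge c_p\,\frac{\ln\delta}{\ln q}\qquad\text{for every integer }q\ge2.$$
\end{theorem}

We do not compute $c_p$. The smallest of our examples is the matroid of rank $3$ represented over $\F_2$ by the twelve polynomials
\begin{equation}\label{eq: twelve}
\begin{gathered}
t_1,\quad t_2,\quad t_3,\quad t_1+t_2,\quad t_1+t_3,\quad t_2+t_3,\quad t_1+t_2+t_3,\\
t_1t_2,\quad t_1t_3,\quad t_2t_3,\quad t_1t_2t_3,\quad t_3(t_1+t_2).
\end{gathered}
\end{equation}
For this matroid $\varepsilon_\M(q)$ has exact order $1/\ln q$. Thus an accuracy $\varepsilon$ requires alphabets of size exponential in $1/\varepsilon$.

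It is known that some algebraic matroids have no exact entropic representation. An example is the direct sum of the Fano and non-Fano matroids (see \cite{Matus99}). This property alone does not force slow convergence: for that direct sum, alphabets of sizes $2^a$ and $2^a-1$ give $\varepsilon_\M(q)=O(1/q)$ (compare \cite{Matus07,BeLi08}). The list \eqref{eq: twelve} also contains a Fano and a non-Fano matroid, but its last element ties them together through the distributive law. We show that this forces any good approximation to reproduce the symmetry of the two-to-one map $(t_1,t_2)\mapsto(t_1+t_2,t_1t_2)$. An entropy defect caused by a quadratic equation was exploited, for one specific family of distributions, by Kaced and Romashchenko \cite{KaRo13}. In our example a defect is present for every distribution.

Section \ref{sec: prelim} fixes notation and lists the results that we quote. Section \ref{sec: geometry} gives geometric and arithmetic estimates for $V$ in terms of its degree alone. Theorem \ref{th: upper} is proved in Section \ref{sec: upper}, and Theorem \ref{th: lower} in Section \ref{sec: lower}.

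\section{Preliminaries}\label{sec: prelim}

\subsection{Entropy}
All random variables take finitely many values, and $H$ is the Shannon entropy with natural logarithms. For a random vector $S:=(S_i)_{i\in\cE}$ we write $S_\cK:=(S_i)_{i\in\cK}$, and we call $\cK\mapsto H(S_\cK)$ its \emph{entropy function}. We freely use the chain rule, submodularity and the data processing inequality for the Kullback--Leibler divergence \cite{CoTh06}, together with two further facts.
\begin{itemize}
\item[(E1)] (Pinsker's inequality.) The total variation distance between the law of $S_\cK$ and the product of the laws of its coordinates is at most $\big(\frac12(\sum_{i\in\cK}H(S_i)-H(S_\cK))\big)^{1/2}$.
\item[(E2)] For random variables $X,Y$ there is a map $\varphi$ with $\PP(X=\varphi(Y))\ge e^{-H(X\mid Y)}$. Indeed, let $\varphi(y)$ be a most likely value of $X$ given $Y=y$ and apply Jensen's inequality.
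\end{itemize}

\subsection{Algebraic matroids}
Let $\G$ be a finite field, let $\cE:=\{1,\dots,n\}$, and let $\A^n$ be the affine space over $\overline\G$. Let $V\subset\A^n$ be an absolutely irreducible $\G$--variety with coordinate functions $x_1,\dots,x_n$. The \emph{algebraic matroid of $V$} is $\M:=(\cE,r)$, where $r(\cK)$ is the transcendence degree of $\G(x_\cK)$ over $\G$. Equivalently, $r(\cK)$ is the dimension of the Zariski closure $V_\cK$ of the projection of $V$ to the coordinates in $\cK$.

Conversely, suppose that a matroid is represented by elements $f_1,\dots,f_n$ of an extension of $\G$. The polynomial relations among the $f_i$ define its \emph{associated variety} $V$, which is absolutely irreducible when $\G$ is algebraically closed in $\G(f_1,\dots,f_n)$. This is automatic in the setting of \cite{Matera25}, where the $f_i$ lie in a purely transcendental extension. In general it holds after $\G$ is replaced by its algebraic closure in $\G(f_1,\dots,f_n)$, which is again finite. Theorem \ref{th: upper} therefore applies to all algebraic matroids over finite fields.

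\subsection{Algebraic geometry}
The degree of a reducible variety is the sum of the degrees of all its irreducible components. We use the following properties.
\begin{itemize}
\item[(G1)] (B\'ezout inequality \cite{Heintz83}.) $\deg(V\cap W)\le\deg V\cdot\deg W$.
\item[(G2)] The closure of the image of $V$ under a linear map has degree at most $\deg V$ \cite{Heintz83}.
\item[(G3)] The affine span of an absolutely irreducible variety $V$ has dimension at most $\dim V+\deg V-1$ \cite{EiHa87}.
\end{itemize}

\subsection{Rational points}
Let $\F$ be a field with $q$ elements. We quote three estimates.
\begin{itemize}
\item[(R1)] Every affine $\F$--variety $W$ satisfies $|W(\F)|\le\deg W\cdot q^{\dim W}$ \cite[Lemma 2.1]{CaMa06}.
\item[(R2)] (Weil's estimate; see \cite[(1)]{CaMa06}.) If $f\in\F[X,Y]$ is absolutely irreducible of degree $d$, then its number of zeros in $\F^2$ differs from $q$ by at most $(d-1)(d-2)q^{1/2}+d+1$.
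\item[(R3)] (Kaltofen's Bertini theorem \cite{Kaltofen95}; see \cite[Corollary 3.2]{CaMa06}.) Let $f\in\F[X_1,\dots,X_k]$ be absolutely irreducible of degree $d$, and let the $a_i,b_i,c_i$ be independent and uniform in $\F$. Then
$$f(a_1+X,\ a_2+b_2X+c_2Y,\ \dots,\ a_k+b_kX+c_kY)$$
fails to be absolutely irreducible with probability at most $(\frac32d^4-2d^3+\frac52d^2)/q$.
\end{itemize}

\section{On the geometry and arithmetic of the associated variety}\label{sec: geometry}

In this section $\F$ has $q$ elements, $\delta\ge2$ is an integer, and $V\subset\A^n$ is an absolutely irreducible $\F$--variety of dimension $m$ and degree at most $\delta$. The dependence on $n$ is removed by the following observation: only $\delta-1$ coordinates outside a base ever need to be controlled.

\begin{lemma}\label{lemma: few}
For every base $\cI$ there is a set $\cT\subset\cE\setminus\cI$ with $|\cT|\le\delta-1$ such that:
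\begin{enumerate}
\item every coordinate function on $V$ is an $\F$--linear combination of $1$ and the $x_i$ with $i\in\cI\cup\cT$;
\item for each $j\in\cT$ there is $P_j\in\F[X_\cI,X_j]$, vanishing on $V$ and of positive degree in $X_j$, whose leading coefficient $a_j\in\F[X_\cI]\setminus\{0\}$ has degree at most $\delta-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (G3), the span of $1,x_1,\dots,x_n$ in $\F[V]$ has dimension at most $m+\delta$. The $m+1$ functions $1$ and $x_i$ $(i\in\cI)$ are linearly independent. Completing them to a basis of the span by further coordinates gives $\cT$ and (1).

For $j\in\cT$, the variety $V_{\cI\cup\{j\}}$ is a hypersurface defined over $\F$, of degree at most $\delta$ by (G2). Let $P_j$ be its equation. It involves $X_j$ because $\cI$ is independent, and (2) follows.
\end{proof}

Next we need a Lang--Weil estimate that is nontrivial for $q$ of order $\delta^4$, whatever the dimension. The estimate \cite[Theorem 7.1]{CaMa06} contains a term $5\delta^{13/3}q^{m-1}$ and assumes $q>2(m+1)\delta^2$, so it does not suffice. For hypersurfaces we combine (R3) with the variance bound for random plane sections, a technique due to Tao \cite{Tao12} and developed by Slavov \cite{Slavov17,Slavov21}.

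\begin{lemma}\label{lemma: hypersurface}
Let $m\ge1$ and $q\ge4\delta^4$. Let $f\in\F[X_1,\dots,X_{m+1}]$ be absolutely irreducible of degree at most $\delta$, with $N$ zeros in $\F^{m+1}$. Then
$$|Nq^{1-m}-q|\le(\delta-1)(\delta-2)q^{1/2}+\delta+1+2\delta^{5/2}.$$
\end{lemma}

\begin{proof}
Choose $a,b,c\in\F^{m+1}$ uniformly and independently, and let $Z$ be the number of zeros of $g(X,Y):=f(a+bX+cY)$ in $\F^2$. The $q^2$ points $a+bx+cy$ are uniform and pairwise independent. Hence $Z$ has mean $\mu:=Nq^{1-m}$ and variance at most $\mu$. By (R1), $\mu\le\delta q$.

Let $B$ be the event that $g$ is absolutely irreducible, and put $\beta:=1-\PP(B)$. If $(b_1,c_1)\ne(0,0)$, an invertible linear change of $(X,Y)$, depending only on $(b_1,c_1)$, brings $g$ to the form in (R3). The other parameters remain uniform and independent. Therefore
$$\beta\le\frac1{q^2}+\frac{\frac32\delta^4-2\delta^3+\frac52\delta^2}{q}\le\frac{3\delta^4}{2q}\le\frac38.$$
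The Cauchy--Schwarz inequality now gives
$$|\EE(Z\mid B)-\mu|=\frac{|\mathrm{Cov}(Z,\mathbf 1_B)|}{1-\beta}\le\Big(\frac{\mu\beta}{1-\beta}\Big)^{1/2}\le2\delta^{5/2}.$$
On $B$ we have $|Z-q|\le(\delta-1)(\delta-2)q^{1/2}+\delta+1$ by (R2), which finishes the proof.
\end{proof}

As in \cite{CaMa06}, we pass to arbitrary varieties by a birational projection. Lemma \ref{lemma: few} makes this possible without any condition involving $m$.

\begin{proposition}\label{prop: Lang-Weil}
If $q\ge4\delta^4$, then
\begin{equation}\label{eq: eta}
\bigg|\frac{|V(\F)|}{q^m}-1\bigg|\le\eta:=\frac{(\delta-1)(\delta-2)}{q^{1/2}}+\frac{3\delta^3}{q},
\end{equation}
and $\eta\le\delta^2q^{-1/2}\le1/2$.
\end{proposition}

\begin{proof}
Since $3\delta^3/q\le\frac32\delta q^{-1/2}$ and $\delta\ge2$, the bounds on $\eta$ hold. If $m=0$, then $V$ is a rational point, so we assume $m\ge1$.

As $\F$ is perfect, there is a base $\cI$ such that $\F(V)$ is separable over $\F(x_\cI)$ \cite[Chapter VIII, \S4]{Lang02}. The degree $D$ of this extension is the number of points in a general fiber of the projection $V\to\A^\cI$, so $D\le\delta$ by (G1). Consider the $D$ embeddings of $\F(V)$ over $\F(x_\cI)$ into an algebraic closure. Any two of them agree on $z:=\sum c_ix_i$ only for $c$ in a proper subspace of $\F^n$. Since $\binom D2<q$, we can choose $c$ outside all these subspaces, and then $\F(V)=\F(x_\cI,z)$.

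Let $W\subset\A^{m+1}$ be the closure of the image of $V$ under $(x_\cI,z)$. By (G2), it is defined by an absolutely irreducible $P\in\F[X_\cI,Z]$ of degree at most $\delta$. With the notation of Lemma \ref{lemma: few}, put
$$Q:=\frac{\partial P}{\partial Z}\prod_{j\in\cT}a_j.$$
Then $\deg Q\le\delta(\delta-1)$, and $Q$ does not vanish identically on $W$ because $z$ is separable over $\F(x_\cI)$.

The variety $W\cap\{Q\ne0\}$ is smooth, so $\F[W][1/Q]$ is integrally closed in its fraction field $\F(V)$. Each $x_j$ with $j\in\cT$ is integral over this ring, since $a_j$ is a unit in it. By Lemma \ref{lemma: few}(1) we obtain $\F[V][1/Q]=\F[W][1/Q]$. Thus $V$ and $W$ have equally many rational points with $Q\ne0$. By (G1) and (R1), each has at most $\delta^2(\delta-1)q^{m-1}$ rational points with $Q=0$. Hence
$$\big||V(\F)|-|W(\F)|\big|\le\delta^2(\delta-1)q^{m-1}.$$
Now apply Lemma \ref{lemma: hypersurface} to $P$, and use $\delta+1+2\delta^{5/2}+\delta^2(\delta-1)\le3\delta^3$.
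\end{proof}

\section{Sharp entropic approximation of algebraic matroids}\label{sec: upper}

Let $\M$ be the matroid of an absolutely irreducible $\G$--variety $V$ of dimension $m$ and degree $\delta$. Let $\F$ be an extension of $\G$ with $q$ elements such that $N:=|V(\F)|>0$, and let $S$ be uniform on $V(\F)$. If $\delta=1$, then $V$ is an affine space and $h_\F=r$. We therefore assume $\delta\ge2$.

\subsection{Independent sets}
As in \cite{Matus24,Matera25}, we treat bases first and then use subadditivity. The new ingredient is that each fiber is bounded according to the number of the coefficients $a_j$ that vanish on it.

\begin{proposition}\label{prop: independent}
For every independent set $\cJ$,
$$H(S_\cJ)-|\cJ|\ln q\ge-\ln\delta+\ln\frac N{q^m}-\frac{\delta(\delta-1)^2q^{m-1}}{N}\ln q.$$
\end{proposition}

\begin{proof}
Extend $\cJ$ to a base $\cI$, and take $\cT$ and the $a_j$ from Lemma \ref{lemma: few}. For $y\in\F^\cI$, let $V_y:=V\cap\{X_\cI=y\}$, and let $e(y)$ be the number of $j\in\cT$ with $a_j(y)=0$. The coordinates in $\cT$ embed $V_y$ in $\A^\cT$, and those with $a_j(y)\ne0$ take finitely many values on $V_y$. Hence $\dim V_y\le e(y)$. Also $\deg V_y\le\delta$ by (G1), so (R1) gives $|V_y(\F)|\le\delta q^{e(y)}$. Taking logarithms and averaging over $y=S_\cI$, we get
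$$H(S\mid S_\cI)\le\ln\delta+\ln q\sum_{j\in\cT}\PP(a_j(S_\cI)=0).$$
No $a_j$ vanishes identically on $V$, since $\cI$ is independent. By (G1) and (R1), each probability in the sum is thus at most $\delta(\delta-1)q^{m-1}/N$. It remains to note that $|\cT|\le\delta-1$ and
$$H(S_\cJ)+(m-|\cJ|)\ln q\ge H(S_\cI)=\ln N-H(S\mid S_\cI).\qedhere$$
\end{proof}

\subsection{Arbitrary sets}
Adding one circuit at a time, as in \cite{Matera25}, costs $\ln\delta$ for each element. We avoid this loss by counting the points of $V_\cK$ directly.

\begin{theorem}\label{th: precise}
Let $\delta\ge2$ and $q\ge4\delta^4$, and let $\eta$ be as in \eqref{eq: eta}. Then $V(\F)$ is nonempty and, for every $\cK\subset\cE$,
$$-\ln\delta+\ln(1-\eta)-\frac{2\delta^3\ln q}{q}\le H(S_\cK)-r(\cK)\ln q\le\ln(1+\eta).$$
\end{theorem}

\begin{proof}
Proposition \ref{prop: Lang-Weil} gives $N\ge(1-\eta)q^m\ge q^m/2$. If $\cJ$ is a maximal independent subset of $\cK$, then $H(S_\cK)\ge H(S_\cJ)$, and the lower bound follows from Proposition \ref{prop: independent}.

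The variety $V_\cK$ is absolutely irreducible and defined over $\F$. It has dimension $r(\cK)$, and degree at most $\delta$ by (G2). Since $S_\cK$ takes values in $V_\cK(\F)$, Proposition \ref{prop: Lang-Weil} applied to $V_\cK$ yields
$$H(S_\cK)\le\ln|V_\cK(\F)|\le r(\cK)\ln q+\ln(1+\eta).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: upper}]
We have $\ln(1+\eta)\le\eta\le\delta^2q^{-1/2}$. Since $\eta\le1/2$, we also have $-\ln(1-\eta)\le(2\ln2)\eta$. Finally, $\delta\le q^{1/4}/\sqrt2$ and $\ln q\le(4/e)q^{1/4}$ give
$$\frac{2\delta^3\ln q}{q}\le\frac{4\sqrt2}{e}\,\delta^2q^{-1/2}.$$
As $2\ln2+4\sqrt2/e<4$, the result follows from Theorem \ref{th: precise}.
\end{proof}

\begin{example}[Sharpness]\label{ex: sharp}
Let $V$ be the curve parametrized by $(t,t^\delta)$, and let $q\equiv1\pmod\delta$. Then $H(S_2)=\ln q-(1-1/q)\ln\delta$. So the term $\ln\delta$ is needed even for matroids given by polynomials.

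Now let $\ell$ be a prime power, and let $V$ be the Hermitian curve $X_2^\ell+X_2=X_1^{\ell+1}$, of degree $\delta=\ell+1$. It has genus $\ell(\ell-1)/2$, has one point at infinity, and is maximal over $\F_{\ell^2}$ \cite[Chapter 6]{Stichtenoth09}. For $q=\ell^{2j}$ it follows that
$$N=q-(-1)^j(\delta-1)(\delta-2)q^{1/2}.$$
Under the projection to the second coordinate, each of the $\ell$ rational points with $X_1=0$ is alone in its fiber. All other nonempty fibers in $V(\F)$ have $\delta$ points, because $\delta$ divides $q-1$. Hence $H(S_2)=\ln N-(1-\ell/N)\ln\delta$. For fixed $\ell$ and $j\to\infty$ we obtain
\begin{align*}
H(S_2)-\ln q&=-\ln\delta-(\delta-1)(\delta-2)q^{-1/2}+O(1/q)&&(j\text{ even}),\\
H(S)-\ln q&=(\delta-1)(\delta-2)q^{-1/2}+O(1/q)&&(j\text{ odd}).
\end{align*}
Both bounds of Theorem \ref{th: precise} are thus attained up to $O(q^{-1}\ln q)$.

For $j=2$ we have $q=(\delta-1)^4$ and $N=\ell^3$, so $H(S_2)-\ln q=-2\ln\delta+o(1)$ as $\ell\to\infty$. Therefore no bound $(\ln\delta+C)/\ln q$ with an absolute constant $C$ holds in the range $q\ge(\delta-1)^4$.
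\end{example}

\section{Lower bounds for arbitrary entropic approximations}\label{sec: lower}

The proof of Theorem \ref{th: lower} has three stages. We first construct a matroid $\M_p$ that cannot be represented by almost uniform random variables with a probability of error tending to zero. We then express this fact as a linear information inequality depending on the alphabet size. Finally, we amplify the inequality by taking direct sums.

\subsection{Asymptotic representations}
We work with sequences of finite sets, maps and random variables. The index of the sequence is omitted, and finitely many terms may be discarded at any time. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. A random element of a finite set is \emph{nearly uniform} if its total variation distance from the uniform law tends to $0$. A property holds for \emph{almost all} elements of a set if it holds w.h.p.\ for a uniform element, or equivalently for a nearly uniform one. We say that $X$ \emph{determines} $Y$ if $Y=\varphi(X)$ w.h.p.\ for some map $\varphi$.

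A map $f:\Omega\to\Omega'$ is a \emph{near-bijection} if $|\Omega|/|\Omega'|\to1$ and $f$ is injective on a set containing almost all elements of $\Omega$. Such a map has a \emph{near-inverse} $f'$, for which $f'f$ and $ff'$ fix almost all points. Applying near-bijections to the coordinates of a nearly uniform tuple of fixed length gives a nearly uniform tuple.

An \emph{asymptotic representation} of a fixed matroid $(\cE,r)$ is a sequence of random vectors $S\in\Omega^\cE$, with $|\Omega|\ge2$, such that:
\begin{itemize}
\item $S_\cI$ is nearly uniform on $\Omega^\cI$ for every independent set $\cI$;
\item $S_\cK$ determines $S_e$ whenever $r(\cK\cup\{e\})=r(\cK)$.
\end{itemize}

\subsection{Recovering finite groups}
The first lemma is a commutative version of a stability theorem of Levi (see the introduction of \cite{GoLo20}), in the spirit of Weil's group chunk theorem. We prove the form that we need.

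\begin{lemma}\label{lemma: group}
Let $*$ be a binary operation on $\Omega$, and let $a,b,c$ be independent and uniform in $\Omega$. Suppose that $(a,a*b)$ is nearly uniform, and that $a*b=b*a$ and $(a*b)*c=a*(b*c)$ w.h.p. Then there are a finite abelian group $A$ and a near-bijection $\alpha:\Omega\to A$ such that $\alpha(a*b)=\alpha(a)+\alpha(b)$ w.h.p.
\end{lemma}

\begin{proof}
The image of $(a,b)\mapsto(a,a*b)$ contains almost all pairs. After changing $*$ on $o(|\Omega|^2)$ pairs, we may therefore assume that every $\tau_a:b\mapsto a*b$ is a permutation. The hypotheses persist, because $(a*b,c)$ and $(a,b*c)$ are nearly uniform.

For permutations $\sigma,\sigma'$ of $\Omega$, let $d(\sigma,\sigma')$ be the proportion of points at which they differ. This metric is invariant under composition on either side. Put $\Delta(\sigma):=\EE_a\,d(\sigma\tau_a,\tau_a\sigma)$. Then
$$\Delta(\sigma\sigma')\le\Delta(\sigma)+\Delta(\sigma'),\qquad\Delta(\sigma^{-1})=\Delta(\sigma).$$
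The hypotheses give $a*(b*c)=b*(a*c)$ w.h.p., that is, $\EE_b\Delta(\tau_b)\to0$. We can thus choose positive numbers $\epsilon\to0$ such that $(b,a*b)$ is within $\epsilon$ of uniform and the set
$$\Omega_0:=\{b:\ \Delta(\tau_b)\le\epsilon,\ \ \PP_a(a*b\ne b*a)\le\epsilon\}$$
has at least $(1-\epsilon)|\Omega|$ elements. Write $\cP_k:=\{\sigma:\Delta(\sigma)\le k\epsilon\}$.

\emph{Step 1: an equivalence relation.} Suppose that $\sigma$ fixes a proportion $\phi$ of the points. If it fixes $b$ but not $a*b$, then $\sigma\tau_a(b)\ne\tau_a\sigma(b)$. Hence $\phi(1-\phi)\le\Delta(\sigma)+\epsilon$. For $\sigma,\sigma'\in\cP_4$, write $\sigma\sim\sigma'$ if $d(\sigma,\sigma')<1/2$. The last inequality, applied to $\sigma^{-1}\sigma'$, shows that
\begin{equation}\label{eq: gap}
\sigma\sim\sigma'\quad\Longrightarrow\quad d(\sigma,\sigma')\le18\epsilon.
\end{equation}
For small $\epsilon$ it follows that $\sim$ is an equivalence relation on $\cP_4$.

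\emph{Step 2: the group.} For $\sigma\in\cP_4$, the equalities
$$\sigma(b*a)=\sigma(a*b)=a*\sigma(b)=\sigma(b)*a$$
all hold with probability at least $1-2\epsilon-4\epsilon-2\epsilon$. Thus $\EE_b\,d(\sigma\tau_b,\tau_{\sigma(b)})\le8\epsilon$. By Markov's inequality, all but a proportion $18\epsilon$ of the elements $b$ satisfy
\begin{equation}\label{eq: closure}
b,\ \sigma(b)\in\Omega_0,\qquad d(\sigma\tau_b,\tau_{\sigma(b)})<1/2.
\end{equation}
For such $b$ we have $\sigma\sim\tau_{\sigma(b)}\tau_b^{-1}\in\cP_2$. In particular, the product of two elements of $\cP_2$ is equivalent to an element of $\cP_2$. This defines a product on $A:=\cP_2/{\sim}$, which is well defined and associative by \eqref{eq: gap} and the triangle inequality. Since $\cP_2$ contains the identity and is closed under inversion, $A$ is a finite group.

\emph{Step 3: the near-bijection.} Let $\alpha(b)$ be the class of $\tau_b$ for $b\in\Omega_0$, and define $\alpha$ arbitrarily elsewhere. For distinct $b,b'\in\Omega_0$ we have
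$$b*a=a*b\ne a*b'=b'*a$$
for all but a proportion $2\epsilon$ of the elements $a$. Hence $\alpha$ is injective on $\Omega_0$.

Put $Y:=\alpha(\Omega_0)$. If $g\in A$ is the class of $\sigma$, then \eqref{eq: closure} says that $g\,\alpha(b)=\alpha(\sigma(b))$. Therefore $|gY\cap Y|\ge(1-18\epsilon)|\Omega|$ for every $g\in A$. Since $\sum_g|gY\cap Y|=|Y|^2\le|\Omega|^2$, we get $|A|\le|\Omega|/(1-18\epsilon)$. So $\alpha$ is a near-bijection.

Taking $\sigma=\tau_a$ with $a\in\Omega_0$ gives $\alpha(a)\alpha(b)=\alpha(a*b)$ w.h.p. Consequently, almost all pairs of elements of $A$ commute. In a nonabelian group at least half of the elements are noncentral, and each of these commutes with at most half of the group. Hence $A$ is abelian.
\end{proof}

In a representation of a matroid, each variable may be relabeled separately. The next lemma finds compatible labels. It adapts the classical device of fixing variables in the generalized associativity equation \cite{AcBeHo60}; for exact representations of matroids, see \cite{Matus99}. We write $[s]:=\{1,\dots,s\}$ and identify $i$ with $\{i\}$.

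\begin{lemma}\label{lemma: labels}
Fix $s\ge3$. Let $S_I\in\Omega$ be random variables indexed by the nonempty subsets $I$ of $[s]$, with $(S_1,\dots,S_s)$ nearly uniform. Suppose that, for disjoint nonempty $I$ and $J$, any two of $S_I,S_J,S_{I\cup J}$ form a nearly uniform pair and determine the third. Then there are a finite abelian group $A$ and near-bijections $\alpha_I:\Omega\to A$ such that $\alpha_I(S_I)=\sum_{i\in I}\alpha_i(S_i)$ w.h.p., for every $I$.
\end{lemma}

\begin{proof}
By induction, $S_I=F_I(S_1,\dots,S_s)$ w.h.p., where $F_I$ depends only on the coordinates in $I$. We may thus assume that $S_I=F_I(x)$ with $x$ uniform in $\Omega^s$. There are maps $g_{I,J}$ and $g'_{I,J}$ such that almost all $x$ satisfy
$$F_{I\cup J}(x)=g_{I,J}(F_I(x),F_J(x)),\qquad F_I(x)=g'_{I,J}(F_{I\cup J}(x),F_J(x))$$
for all disjoint nonempty $I,J$. Call these points \emph{good}.

Given $\omega\in\Omega^s$ and $L\subset[s]$, let $x^L$ be the point that agrees with $x$ on $L$ and with $\omega$ elsewhere. If $x$ and $\omega$ are independent and uniform, then each $x^L$ is uniform. We can therefore fix $\omega$ so that almost all $x$ are \emph{very good}, meaning that all $2^s$ points $x^L$ are good. Since $(x^L)^{L'}=x^{L\cap L'}$, if $x$ is very good then so is every $x^L$.

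Put $T_I(x):=F_{[s]}(x^I)$. For $I\ne[s]$, with complement $I^c$, set
$$\beta_I:=g_{I,I^c}(\,\cdot\,,F_{I^c}(\omega)),\qquad\beta'_I:=g'_{I,I^c}(\,\cdot\,,F_{I^c}(\omega)),$$
and let $\beta_{[s]}$ and $\beta'_{[s]}$ be the identity. For very good $x$, the relations at $x^I$ give $T_I(x)=\beta_I(F_I(x))$ and $F_I(x)=\beta'_I(T_I(x))$. As $F_I(x)$ is nearly uniform, $\beta_I$ is a near-bijection. Moreover, with $k_{I,J}(a,b):=\beta_{I\cup J}(g_{I,J}(\beta'_I(a),\beta'_J(b)))$, every very good $x$ satisfies
\begin{equation}\label{eq: T}
T_{I\cup J}(x)=k_{I,J}(T_I(x),T_J(x)).
\end{equation}

Take $i\in I$ and $j\in J$, and apply \eqref{eq: T} at $x^{\{i,j\}}$. This gives $T_{\{i,j\}}(x)=k_{I,J}(T_i(x),T_j(x))$. Since $(T_i,T_j)$ is nearly uniform, $k_{I,J}$ and $k_{i,j}$ agree on almost all pairs; we write $k_{I,J}\approx k_{i,j}$. For distinct $i,j,l$ we deduce
$$k_{i,j}\approx k_{i,\{j,l\}}\approx k_{i,l},\qquad k_{i,j}\approx k_{\{i,l\},j}\approx k_{l,j}.$$
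As $s\ge3$, these moves connect all ordered pairs of distinct indices. So every $k_{I,J}$ agrees on almost all pairs with the single operation $*:=k_{1,2}$.

Since $(T_I,T_J)$ is nearly uniform, \eqref{eq: T} becomes $T_{I\cup J}=T_I*T_J$ w.h.p. In particular, $T_1*T_2=T_2*T_1$ and $(T_1*T_2)*T_3=T_1*(T_2*T_3)$ w.h.p., and $(T_1,T_1*T_2)$ is nearly uniform. As $(T_1,T_2,T_3)$ is nearly uniform, Lemma \ref{lemma: group} provides $A$ and $\alpha$. The maps $\alpha_I:=\alpha\circ\beta_I$ have the required property, by induction on $|I|$.
\end{proof}

We also need a variant of the linearity test of Blum, Luby and Rubinfeld \cite{BLR93}. An \emph{affine map} of an abelian group is an endomorphism, called its linear part, followed by a translation.

\begin{lemma}\label{lemma: affine}
Let $A$ be a finite abelian group, and let $f,g,k:A\to A$ satisfy $f(a)+g(b)=k(a+b)$ for all but a proportion $\epsilon<1/6$ of the pairs $(a,b)$. Then there are two affine maps with the same linear part that agree with $f$ and $g$, respectively, on all but a proportion $4\epsilon$ of $A$.
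\end{lemma}

\begin{proof}
Fix $c\in A$. Comparing the hypothesis at $(a+c,b)$ and at $(a,b+c)$ shows that $f(a+c)-f(a)=g(b+c)-g(b)$ for all but a proportion $2\epsilon$ of the pairs. Fixing a suitable $b$, we find $\Lambda(c)\in A$ such that $f(a+c)-f(a)=\Lambda(c)$ for all but a proportion $2\epsilon$ of the elements $a$. Then $g(b+c)-g(b)=\Lambda(c)$ for all but a proportion $4\epsilon$ of the elements $b$.

Given $c$ and $c'$, since $6\epsilon<1$, there is $a$ such that the identity for $f$ holds at $(a,c)$, $(a+c,c')$ and $(a,c+c')$. Hence $\Lambda(c+c')=\Lambda(c)+\Lambda(c')$. Averaging over $c$, we find $a_0$ with $f(a_0+c)=f(a_0)+\Lambda(c)$ for all but a proportion $2\epsilon$ of the elements $c$. The same argument applies to $g$, with $4\epsilon$.
\end{proof}

\subsection{The matroid $\M_p$}
Fix a prime $p$, put $s:=p+1$, and let $t_1,\dots,t_s$ be indeterminates over $\F_p$. Let $\M_p:=(\cE_p,r_p)$ be the algebraic matroid on the set of polynomials
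$$u_I:=\sum_{i\in I}t_i,\qquad v_I:=\prod_{i\in I}t_i\qquad(\emptyset\ne I\subset[s]),\qquad w:=t_3(t_1+t_2),$$
where $u_i=v_i=t_i$. For $p=2$ this is the matroid \eqref{eq: twelve}. The $v_I$ parametrize an affine chart of the Segre embedding of $s$ projective lines, which has degree $s!$. The other elements are linear combinations of the $v_I$. By (G2), the associated variety $V_p$ has degree at most $(p+1)!$.

\begin{proposition}\label{prop: no representation}
The matroid $\M_p$ has no asymptotic representation.
\end{proposition}

\begin{proof}
Suppose that $S\in\Omega^{\cE_p}$ is one. For disjoint nonempty $I,J$, the sets $\{u_I,u_J,u_{I\cup J}\}$ and $\{v_I,v_J,v_{I\cup J}\}$ are circuits. Two applications of Lemma \ref{lemma: labels} give finite abelian groups $(A,+)$ and $(\Gamma,\cdot)$, and near-bijections $\alpha_I:\Omega\to A$ and $\gamma_I:\Omega\to\Gamma$, such that w.h.p.
$$\alpha_I(S_{u_I})=\sum_{i\in I}\alpha_i(S_{t_i}),\qquad\gamma_I(S_{v_I})=\prod_{i\in I}\gamma_i(S_{t_i}).$$
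Note that $|\Gamma|\ge2$, because $|\Gamma|/|\Omega|\to1$.

\emph{Step 1: $pA=0$, and $p$ does not divide $|\Gamma|$.} Here we use Lazarson's configuration \cite{Lazarson58}. The $s$ polynomials $u_{[s]\setminus i}$ add up to $p\,u_{[s]}=0$. Hence there is a map $\varphi$ such that $b_s=\varphi(b_1,\dots,b_p)$ for almost all $a\in A^s$, where $b_i:=\sum_{j\ne i}a_j$. For $c\in A$, translating $a$ by $(c,\dots,c,(1-p)c)$ fixes $b_1,\dots,b_p$ and adds $pc$ to $b_s$. The identity holds on more than half of $A^s$, hence at some point and at its translate. Thus $pc=0$.

The $s$ monomials $v_{[s]\setminus i}$ have product $v_{[s]}^p$. So every $t_i$ is algebraic over them, and they are independent. The product of the $\gamma_{[s]\setminus i}(S_{v_{[s]\setminus i}})$ is therefore nearly uniform in $\Gamma$, and w.h.p.\ it is a $p$th power. The subgroup of $p$th powers thus contains more than half of $\Gamma$, so it equals $\Gamma$. This proves that $p\nmid|\Gamma|$.

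\emph{Step 2: $\Gamma$ acts on $A$.} Let $x,y,z$ denote $\gamma_i(S_{t_i})$ for $i=1,2,3$. Define near-bijections $\Gamma\to A$ by $f:=\alpha_1\circ\gamma_1'$ and $g:=\alpha_2\circ\gamma_2'$, and put $U(x,y):=f(x)+g(y)$. After relabeling by the maps $\alpha_I$ and $\gamma_I$, the variables attached to $t_1+t_2$, $t_1t_2$, $t_1t_3$ and $t_2t_3$ are w.h.p.\ equal to $U(x,y)$, $xy$, $xz$ and $yz$.

The sets $\{w,t_1t_3,t_2t_3\}$, $\{w,t_3,t_1+t_2\}$ and $\{t_1,t_1+t_2,t_1t_2\}$ are circuits. Hence there are maps $\Phi,\Psi,\widetilde\Psi,\Theta$ such that, for almost all $(x,y,z)\in\Gamma^3$,
\begin{gather}
\Phi(xz,yz)=\Psi(z,U(x,y)),\qquad U(x,y)=\widetilde\Psi(z,\Phi(xz,yz)),\label{eq: link}\\
x=\Theta(U(x,y),xy).\label{eq: decode}
\end{gather}
For any $\theta\in\Gamma$, the bijection $(x,y,z)\mapsto(\theta x,\theta y,\theta^{-1}z)$ preserves $xz$ and $yz$. We use the first identity of \eqref{eq: link} at $(x,y,z)$ and the second at its image, and get
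$$U(\theta x,\theta y)=\widetilde\Psi\big(\theta^{-1}z,\Psi(z,U(x,y))\big).$$
The proportion of exceptions tends to $0$ uniformly in $\theta$, and all estimates in the rest of this step are uniform as well.

Fixing a suitable $z$, we obtain $k_\theta:A\to A$ with $f(\theta x)+g(\theta y)=k_\theta(f(x)+g(y))$ for almost all $(x,y)$. Apply Lemma \ref{lemma: affine} to $a\mapsto f(\theta f'(a))$, $b\mapsto g(\theta g'(b))$ and $k_\theta$. It yields affine maps $L_\theta$ and $R_\theta$ of $A$, with a common linear part $\Lambda_\theta$, such that
\begin{equation}\label{eq: action}
f(\theta x)=L_\theta(f(x)),\qquad g(\theta y)=R_\theta(g(y))
\end{equation}
for almost all $x$ and almost all $y$.

Two affine maps that agree on more than half of $A$ are equal. So \eqref{eq: action} implies that $L_1$ is the identity and that $L_{\theta\theta'}=L_\theta L_{\theta'}$ for \emph{all} $\theta,\theta'\in\Gamma$. The same holds for $R$. Thus $L$ and $R$ are affine actions of $\Gamma$ on $A$, and $\Lambda$ is a linear action.

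\emph{Step 3: a symmetry.} By Step 1, $A$ is an $\F_p$--vector space and $|\Gamma|$ is invertible in $\F_p$. Hence $a_0:=|\Gamma|^{-1}\sum_\theta L_\theta(0)$ is fixed by all the $L_\theta$. Likewise, the $R_\theta$ have a common fixed point $b_0$. By \eqref{eq: action} and averaging, there is $x_0$ such that $f(\theta x_0)-a_0=\Lambda_\theta(f(x_0)-a_0)$ for almost all $\theta$, and similarly for $g$. We conclude that there are $a,b\in A$ with
$$f(x)=a_0+\Lambda_x(a),\qquad g(y)=b_0+\Lambda_y(b)$$
for almost all $x$ and $y$.

Since $f$ and $g$ are near-bijections, the $\Lambda$--orbits of $a$ and $b$ each contain more than half of $A$. They therefore coincide, and $b=\Lambda_\kappa(a)$ for some $\kappa\in\Gamma$. For almost all $(x,y)$ we then have
$$U(x,y)=a_0+b_0+\Lambda_x(a)+\Lambda_{\kappa y}(a).$$
The bijection $(x,y)\mapsto(\kappa y,\kappa^{-1}x)$ of $\Gamma^2$ preserves the right-hand side, and it also preserves $xy$. Applying \eqref{eq: decode} at $(x,y)$ and at its image gives $x=\kappa y$ for almost all $(x,y)$. But this equality holds for a proportion $1/|\Gamma|\le1/2$ of the pairs, a contradiction.
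\end{proof}

\subsection{An information inequality}
For a function $h:2^{\cE_p}\to\mathbb R$, define
$$D(h):=\sum_{\cI}\Big(\sum_{e\in\cI}h(e)-h(\cI)\Big)+\sum_{(\cK,e)}\big(h(\cK\cup\{e\})-h(\cK)\big).$$
The first sum runs over the independent sets of $\M_p$, and the second over the pairs with $r_p(\cK\cup\{e\})=r_p(\cK)$. The functional $D$ is linear and $D(r_p)=0$. For an entropy function, every term is nonnegative.

\begin{proposition}\label{prop: inequality}
There is $c>0$, depending only on $p$, with the following property. Let $q\ge2$, and let $h$ be the entropy function of a random vector $(S_e)_{e\in\cE_p}$ whose coordinates take at most $q$ values each. Then
\begin{equation}\label{eq: inequality}
D(h)\ge c\,\frac{h(t_1)}{\ln q}.
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there is a sequence of pairs $(q,S)$ with $h(t_1)>0$ and $D(h)=o(h(t_1)/\ln q)$. In particular $D(h)\to0$. By (E1), for each independent $\cI$ the law of $S_\cI$ is within $o(1)$ of the product of its marginals. By (E2), $S_\cK$ determines $S_e$ whenever $r_p(\cK\cup\{e\})=r_p(\cK)$.

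\emph{Step 1: the marginals are almost flat.} For a random variable or tuple $X$, let $P(X)$ denote the probability of the value taken by $X$; this is itself a random variable. Let $X,Y,Z$ be the variables of a three-element circuit. Since the law of $(X,Z)$ is close to the product of its marginals,
$$\EE\,\Big|1-\frac{P(X)P(Z)}{P(X,Z)}\Big|\to0.$$
Also, $\ln(P(X,Z)/P(X,Y,Z))$ is nonnegative and has mean $H(Y\mid X,Z)\to0$. Hence $P(X)P(Z)/P(X,Y,Z)\to1$ in probability. The same holds with $X$ and $Y$ exchanged, so
\begin{equation}\label{eq: flat}
P(X)/P(Y)\to1\quad\text{in probability}.
\end{equation}

Take $X=S_{t_1}$ and $Y=S_{t_2}$. Then \eqref{eq: flat} also holds under the product of their laws. Fixing a suitable value of $Y$, we find numbers $\mu>0$ such that $P(S_{t_1})/\mu\to1$ in probability. Every $t_i$ lies in a three-element circuit with $t_1$, and every other element lies in a three-element circuit with some $t_i$. By \eqref{eq: flat}, $P(S_e)/\mu\to1$ in probability for every $e\in\cE_p$.

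Let $\Omega_e$ be the set of values of $S_e$ whose probability lies between $(1-\epsilon)\mu$ and $(1+\epsilon)\mu$. If $\epsilon\to0$ slowly enough, then $S_e\in\Omega_e$ w.h.p.\ and $\mu|\Omega_e|\to1$. Let $\Omega$ be a set of size $\min_e|\Omega_e|$. Relabel each $S_e$ by mapping a subset of $\Omega_e$ bijectively onto $\Omega$, and all other values arbitrarily into $\Omega$. The new variable is nearly uniform on $\Omega$ and determines the old one.

If $|\Omega|\ge2$ along a subsequence, the new variables form an asymptotic representation of $\M_p$, contrary to Proposition \ref{prop: no representation}. So $|\Omega|=1$, and every $S_e$ is w.h.p.\ constant.

\emph{Step 2: almost constant variables.} Let $X,Y,Z$ be the variables of the circuit $\{t_1,t_2,t_1+t_2\}$, with most likely values $x_0,y_0,z_0$. Order them so that $\rho:=\PP(X\ne x_0)$ is at least $\PP(Y\ne y_0)$ and $\PP(Z\ne z_0)$. Then $\rho>0$ and $\rho\to0$. Writing $H_2$ for the binary entropy, we have
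\begin{equation}\label{eq: small}
\frac{h(t_1)}{\ln q}\le\frac{H_2(\rho)+\rho\ln q}{\ln q}=O\big(\rho\ln(1/\rho)\big).
\end{equation}
At least one of the events
$$\{X\ne x_0,\ Y\ne y_0\},\qquad\{X\ne x_0,\ Z\ne z_0\},\qquad\{X\ne x_0,\ Y=y_0,\ Z=z_0\}$$
has probability $\pi\in[\rho/3,\rho]$.

The first event has probability at most $\rho^2$ under the product of the laws of $X$ and $Y$. In that case, data processing gives
$$H(X)+H(Y)-H(X,Y)\ge\pi\ln\frac{\pi}{\rho^2}+(1-\pi)\ln(1-\pi)\ge\pi\Big(\ln\frac1{3\rho}-1\Big).$$
The second case is symmetric. In the third case, with $\beta:=\PP(Y=y_0,Z=z_0)\ge1-2\rho$, we have
$$H(X\mid Y,Z)\ge\beta H_2(\pi/\beta)\ge\pi\ln\frac{1-2\rho}{\rho}.$$
In all cases $D(h)\ge(\frac13-o(1))\rho\ln(1/\rho)$. Together with \eqref{eq: small}, this contradicts $D(h)=o(h(t_1)/\ln q)$.
\end{proof}

\subsection{Direct sums}
For fixed $q$, the inequality \eqref{eq: inequality} is linear in $h$. It therefore holds for convex combinations of entropy functions on alphabets of size $q$, and in particular for conditional entropies. We use this to show that the errors of the summands of a direct sum accumulate.

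\begin{proof}[Proof of Theorem \ref{th: lower}]
Let $k\ge1$ be the largest integer with $((p+1)!)^k\le\delta$, so that
\begin{equation}\label{eq: k}
k\ge\frac{\ln\delta}{2\ln((p+1)!)}.
\end{equation}
Let $\M:=(\cE,r)$ be the direct sum of $k$ copies of $\M_p$, represented in disjoint sets of indeterminates. Its associated variety is $V_p^k$, which has degree at most $\delta$ by (G1).

Let $S$ be a random vector indexed by $\cE$, with at most $q$ values in each coordinate. Suppose that $|H(S_{\mathcal A})/\lambda-r(\mathcal A)|\le\varepsilon$ for all $\mathcal A\subset\cE$. Write $S^{i}$ for the part of $S$ indexed by the $i$th copy of $\cE_p$. Let $(i_1,\dots,i_k)$ be a uniformly random ordering of the copies, put $j:=\lceil k/2\rceil$, and define
$$h(\cK):=\EE\,H\big(S^{i_j}_\cK\mid S^{i_1},\dots,S^{i_{j-1}}\big)\qquad(\cK\subset\cE_p),$$
where the expectation is over the ordering. By the observation above, $h$ satisfies \eqref{eq: inequality}.

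By symmetry and submodularity, the numbers $\EE\,H(S^{i_l}_\cK\mid S^{i_1}_\cK,\dots,S^{i_{l-1}}_\cK)$ are nonincreasing in $l$. The $j$th of them is at least $h(\cK)$. The chain rule then gives
$$j\,h(\cK)\le\EE\,H\big(S^{i_1}_\cK,\dots,S^{i_j}_\cK\big)\le\lambda\big(j\,r_p(\cK)+\varepsilon\big).$$
In the other direction, symmetry and subadditivity give
\begin{align*}
(k-j+1)\,h(\cK)&\ge\EE\,H\big(S^{i_j}_\cK,\dots,S^{i_k}_\cK\mid S^{i_1},\dots,S^{i_{j-1}}\big)\\
&\ge\lambda\big((k-j+1)\,r_p(\cK)-2\varepsilon\big).
\end{align*}
Both $j$ and $k-j+1$ are at least $k/2$. Hence $|h(\cK)/\lambda-r_p(\cK)|\le4\varepsilon/k$ for all $\cK\subset\cE_p$.

Let $C$ be the sum of the absolute values of the coefficients of $D$, which depends only on $p$. Since $D(r_p)=0$ and $r_p(t_1)=1$, inequality \eqref{eq: inequality} yields
$$\frac{4C\varepsilon}{k}\ge\frac{D(h)}{\lambda}\ge\frac{c}{\ln q}\Big(1-\frac{4\varepsilon}{k}\Big).$$
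Therefore
$$\varepsilon\ge\frac{ck}{4(C\ln q+c)}\ge\frac{c}{4(C+c/\ln2)}\cdot\frac{k}{\ln q},$$
and the theorem follows from \eqref{eq: k}.
\end{proof}

\begin{remark}\label{rem: separable}
Theorem \ref{th: lower} needs some lower bound on $\delta$ in terms of $p$. Suppose that $\deg V<p$. By (G2), every coordinate function has degree less than $p$ over $\G(x_\cI)$ for every base $\cI$, so every base is a separating transcendence basis. The classical argument with derivations then shows that the differentials $dx_i$ represent $\M$ linearly. It follows that $\M$ is linear over a finite field (see \cite[Chapter 6]{Oxley11}), and so $\varepsilon_\M(q)=0$ for all large $q$.
\end{remark}

\section{Conclusions}

For an absolutely irreducible variety of degree $\delta$ over a field with $q\ge4\delta^4$ elements, the polymatroid of Mat\'u\v{s} satisfies
$$|h_\F(\cK)-r(\cK)|\le\frac{\ln\delta+4\delta^2q^{-1/2}}{\ln q}$$
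for every $\cK$, regardless of the size and rank of the matroid. The leading term is attained, and the range of $q$ is optimal up to a constant factor. In characteristic $p$, for $\delta\ge(p+1)!$, no other random variables on alphabets of the same size improve the worst-case error by more than a factor depending on $p$. We have not determined the best value of $c_p$, nor the worst-case rate for arbitrary random variables in the range $p\le\delta<(p+1)!$.

\end{document}
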